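# Doubly Robust Inference for Staggered Difference-in-Differences with Network Spillovers and Many Small Cohorts

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper develops doubly robust inference for event-time total, switching, and spillover effects when the number of adoption cohorts can be of the same order as the sample size $N$. Tagawa (2026) proves asymptotic linearity for a fixed number of cohorts with nonvanishing shares. We construct an estimator that is root-$N$ asymptotically linear and normal under spatial dependence even when cohorts have about one member, so that their propensity scores cannot be estimated consistently. Each cohort needs either a correct outcome model or a correct odds model, and the researcher need not know which. The odds model may be any convex class with entropy exponent below two. When both models are correct, the estimator is asymptotically equivalent to the one that knows all nuisance functions. The conventional estimator, in contrast, can be inconsistent. A lower bound shows that the entropy threshold is sharp and that dependence must decay faster as it is approached.

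## 1 Introduction

In a staggered difference-in-differences (DID) design, an event-time effect is an average over adoption cohorts. Doubly robust (DR) estimators fit an outcome regression and a propensity score for each cohort. Their distribution theory lets every cohort grow in proportion to the sample. This approximation is doubtful when adoption is spread over many dates.

The Community Health Center application of Tagawa (2026) is an example. It has 114 treated counties, nine cohorts, and 14 covariates, and it is analyzed by outcome regression. Fitting one logit per cohort would require 135 parameters.

Theorem 5.1 and Corollary 5.2 of that paper give asymptotic linearity and joint normality of event-time estimators under spillovers. They require a fixed number of cohorts, cohort probabilities bounded away from zero, and nuisance parameters of fixed total dimension. We remove all three requirements. The number of cohorts may be of order $N$, and only their combined probability is bounded below. Double robustness still holds cohort by cohort, and $p>4$ moments still suffice.

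The obstacle is an incidental parameter problem. When the outcome regression is wrong, each fitted propensity score contributes a bias, and these biases accumulate. Our estimator fits no propensity score. It imputes untreated trends sequentially, so that comparison residuals are orthogonal to every function in the odds model up to $o_p(N^{-1/2})$. The DR correction at the true odds is then negligible and need not be computed. A data-dependent weight combines this imputation with an augmented regression, which covers cohorts whose odds model is wrong.

Some of our conditions are stronger than Tagawa's. The outcome model is linear in bounded regressors. Overlap and specification hold unit by unit, which adds nothing when covariate values are distinct. Weak dependence is imposed on the data instead of the scores, with a larger polynomial exponent. Proposition 6.2 shows that no single exponent covers all the odds models considered here.

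### Related literature

Sant'Anna and Zhao (2020) and Callaway and Sant'Anna (2021) develop DR estimators for DID, and Deng and Kang (2026) allow time-varying covariates. Xu (2026), Tagawa (2026), and Huber (2026) allow interference. These methods estimate propensity scores from large treated groups. Cao and Leung (2025) study machine learning under dependence and require convergent nuisance estimates. Borusyak et al. (2024) accommodate small cohorts under a correct outcome model. Arkhangelsky and Imbens (2024) remove group-level heterogeneity through balancing statistics. We know of no earlier DR distribution theory for bounded cohorts with their own propensity parameters, even for independent units.

The principle that orthogonal residuals can replace propensity weighting is not ours. It appears in Robins et al. (2007) and in the universal adaptability of Kim et al. (2022). Han and Ding (2026) study the double robustness of series imputation. Hirshberg and Wager (2021) solve the mirror problem, in which weights balance a class of outcome functions. Sequential control of residual correlations goes back to defensive forecasting (Vovk et al., 2005). Our step is to obtain an out-of-sample imbalance below the sampling error and to turn it into an expansion that can be summed over order $N$ cohorts.

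We also borrow offset complexities (Liang et al., 2015), the variance drop inequality (Madiman and Barron, 2007), barycentric spanners (Awerbuch and Kleinberg, 2008), coloring arguments (Janson, 2004), and cross-fitting with neighbors removed (Emmenegger et al., 2025).

Sections 2 and 3 define the targets, and Section 4 constructs the estimator. Section 5 contains the main theorem, and Section 6 gives two negative results. The appendices contain the proofs.

## 2 Setup

### 2.1 Framework

We use the framework of Tagawa (2026) with equal analysis weights. There are $N$ units and $T=T_N\le N$ periods. Unit $i$ has covariates $X_i$ and adoption time $G_i\in\{2,\dots,T,\infty\}$. Its realized exposure is $H^1_{it}\in\mathcal H_N$. The counterfactual scenario specified for a cohort induces the exposure $H^0_{it}$. Potential outcomes are $Y_{it}(g,h)$, and $\Delta Y_{it}$ is the observed change from a common untreated and unexposed baseline.

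Covariates, the network, and the metric $\rho(i,j)$ are held fixed. All laws may change with $N$. The constants $K\ge1$ and $\epsilon\in(0,1)$ below do not.

### 2.2 Policy effects

Let $\mathcal L$ be a fixed finite set of event times, and let $\mathcal G_l$ collect the cohorts used at event time $l$. For a unit in cohort $g$ at $t=g+l$, the total and switching contrasts are
$$Y_{it}(g,H^1_{it})-Y_{it}(\infty,H^0_{it})\quad\text{and}\quad Y_{it}(g,H^1_{it})-Y_{it}(\infty,H^1_{it}).$$
Their means for a uniformly selected unit, given $G_i\in\mathcal G_l$, are $\tau^{TE}(l)$ and $\tau^{SW}(l)$. The spillover effect is $\tau^{SP}(l)=\tau^{TE}(l)-\tau^{SW}(l)$. The effect $\bar\tau^{SP}_\infty(l)$ takes the mean of $Y_{it}(\infty,H^1_{it})-Y_{it}(\infty,H^0_{it})$ among never-treated units and averages it over the cohort scenarios, in proportion to cohort probabilities.

## 3 Identification

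Fix $l$ and $Q\in\{TE,SW\}$, and suppress both indices. Put $H^{TE}=H^0$ and $H^{SW}=H^1$. For a pair $z=(i,h)$ and $g\in\mathcal G_l$, define
$$D_g(z)=1\{G_i=g,H^Q_{i,g+l}=h\},\qquad C_g(z)=1\{G_i=\infty,H^1_{i,g+l}=h\},\qquad Y_g(z)=\Delta Y_{i,g+l}.$$
Let $s_g=N^{-1}\sum_i\Pr(G_i=g)$ and $\bar s=\sum_{g\in\mathcal G_l}s_g$. Their sample analogues are $\hat s_g$ and $\hat s$.

**Assumption 3.1 (Overlap).** We have $|\mathcal H_N|\le K$ and $\bar s\ge\epsilon$. For each $g$ there is a known set $\mathcal S_g$ of pairs such that $D_g=0$ almost surely outside $\mathcal S_g$, and $\pi_g(z)\equiv\mathbb EC_g(z)\ge\epsilon$ on $\mathcal S_g$.

No individual cohort mass is bounded below. From now on, vectors for cohort $g$ are indexed by $\mathcal S_g$ and multiplied coordinatewise. Write $\langle y,y'\rangle=N^{-1}\sum_zy(z)y'(z)$ and $\|y\|^2=\langle y,y\rangle$. The outcome regression and the odds are
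$$m_g=\mathbb E[C_gY_g]/\pi_g,\qquad\lambda_g=\mathbb ED_g/\pi_g.$$

Under exposure mapping, consistency, no anticipation, parallel trends, and overlap, Propositions 3.2 and 3.4 of Tagawa (2026) identify each cohort effect. It equals the cohort's mean change minus the never-treated mean change at the same covariates and exposure state. With distinct $X_i$, aggregation gives
$$\tau^Q(l)=\bar s^{-1}\sum_g\mathbb E\langle D_g,Y_g-m_g\rangle.\tag{3.1}$$
With tied covariates, (3.1) remains valid if membership in $\mathcal S_g$ and one of $m_g,\lambda_g$ depend on $i$ only through $X_i$. Indeed, sums over tied units then satisfy $\sum\lambda_g\pi_gm_g=(\sum\lambda_g\pi_g)(\sum\pi_gm_g)/\sum\pi_g$.

For the never-treated effect, put $D^\infty_g(z)=1\{G_i=\infty,H^0_{i,g+l}=h\}$. Whenever this effect is considered, we require $D_g^\infty$ to vanish outside the set $\mathcal S_g$ used for $TE$. Proposition 3.3 of the same paper gives
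$$\bar\tau^{SP}_\infty(l)=(\bar ss_\infty)^{-1}\sum_gs_gn_g,\qquad n_g=\mathbb E\langle D_g^\infty,Y_g-m_g\rangle.\tag{3.2}$$
All results below concern the functionals (3.1) and (3.2).

## 4 Estimation

### 4.1 Nuisance specifications

For each cohort, the researcher chooses regressors $a_g(z)$ and a compact, convex, symmetric class $\mathcal W_g\subset[-1,1]^{\mathcal S_g}$. Let $\mathcal N$ denote a covering number.

**Assumption 4.1 (One correct model per cohort).** There are $\kappa\in[1,2)$ and unknown numbers $c_g$ such that:

(i) $\dim a_g\le K$, $|a_g(z)|\le K$, and $\langle a_g,a_g^\top\rangle\succeq\epsilon I$.

(ii) $\log\mathcal N(t,\mathcal W_g,L^2(\nu))\le Kt^{-\kappa}$ for all $t>0$ and all probability measures $\nu$ on $\mathcal S_g$.

(iii) $\|\lambda_g\|_\infty\le c_g$ and $\sum_gc_g\le K$.

(iv) Each cohort satisfies at least one of

- **(O)** $m_g=a_g^\top\beta_g$ for some $\beta_g$;
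- **(P)** $\lambda_g\in c_g\mathcal W_g$.

Part (ii) covers every bounded family that is uniformly Lipschitz in a parameter from a bounded subset of $\mathbb R^n$. Such a family has covering numbers $O(t^{-n})$, so its closed symmetric convex hull has log covering numbers $O(t^{-2n/(n+2)})$ (van der Vaart and Wellner, 1996, Theorem 2.6.9). Logits with bounded covariates and bounded cohort-specific slopes are an example, with the intercept absorbed by $c_g$. Part (ii) also covers Hölder balls on a cube with smoothness above half the dimension.

Part (iii) holds if the odds are at most a constant times the cohort mass. Under (P), the function $m_g$ needs no smoothness or other structure.

Define the imbalance of a vector $y$ by $|y|_g=\max_{w\in\mathcal W_g}\langle w,y\rangle$. With $p$ and $d$ from Assumption 5.1 and a small $\varsigma>0$, set $u=1-\kappa/2$, $\zeta=1/4-1/p$, and
$$R=\lceil N^{u/8}\rceil,\quad J=\lceil N^{\zeta u/20}\rceil,\quad\delta_N=J^{-u^2/8},\quad r=N^\varsigma,\quad B=\lceil K(1+3r)^d\rceil,\quad F=B^2.$$
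Before estimation, replace each $\Delta Y_{it}$ by $N^{-1}\lfloor N\Delta Y_{it}+U_{it}\rfloor$, where the $U_{it}$ are uniform on $[0,1]$. This rounding preserves conditional means and moves an outcome by at most $1/N$. All auxiliary random draws are mutually independent and independent of the data.

### 4.2 Sequential imputation

Color the units greedily with $B$ colors so that units of the same color are more than $3r$ apart. Split each color class into $R$ *runs* using uniform random labels. Units enter the runs regardless of their adoption status.

For cohort $g$, process each run in rounds, with $\vartheta=\epsilon/2$:

1. Let $A$ equal $C_g(Y_g-f)$ on the units of the run already processed, and zero elsewhere.
2. Minimize $|A-v|_g$ over vectors $v$ that are supported on the unprocessed units of the run and satisfy $\|v\|_\infty\le K+1$. Take the minimizer of least norm.
3. Select each unprocessed unit with probability $\vartheta$. For each selected $i$, set $f(i,h)=v(i,h)/\vartheta$ at all its states and mark it processed.

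The vector $v$ spreads the accumulated imbalance over the remaining units, and their imputations work it off. A unit's imputation is bounded and does not use its own data.

Let $\bar f_g$ be the average of $f$ over the run labels and the selections. Using $N^2$ simulated draws in place of this average changes the final estimate by $O_p(N^{-1})$.

### 4.3 Augmented outcome regression

Choose $w_1,\dots,w_J\in\mathcal W_g$ to maximize their Gram determinant. If $\mathcal W_g$ spans fewer than $J$ dimensions, maximize in that dimension and pad with zeros. Put $x_g=(a_g^\top,w_1,\dots,w_J)^\top$ and $P=\operatorname{diag}(0,J^{-2}I_J)$.

Assign units uniformly to $F$ folds, and let $1_k$ indicate fold $k$. Let $\omega^k_i$ be the indicator that no unit within distance $r$ of $i$ is in fold $k$, divided by the probability of that event. Then $\mathbb E\omega_i^k=1$ and $0\le\omega_i^k\le2$. Define
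$$\hat M_{gk}=\langle\omega^kC_gx_g,x_g^\top\rangle+P,\qquad\hat m_{gk}=x_g^\top\hat M_{gk}^{-1}\langle\omega^kC_gx_g,Y_g\rangle.$$
The index $k=0$ denotes the full-sample fit, with $\omega^0\equiv1$.

### 4.4 Doubly robust estimators

The regression is retained when it is bounded and its residuals are balanced. Let
$$\hat Z_{gk}=\max\Big\{\frac{\epsilon}{K}\|\hat m_{gk}\|_\infty,\ \frac{\sqrt N}{\delta_N}\big|\omega^kC_g(Y_g-\hat m_{gk})\big|_g\Big\},\qquad\hat\chi_{gk}=\min\{1,(\hat Z_{gk}-2)_+\}.$$
On fold $k$, put $\hat f_g=(1-\hat\chi_{gk})\hat m_{gk}+\hat\chi_{gk}\bar f_g$. The estimators are
$$\hat\tau^Q(l)=\hat s^{-1}\sum_g\langle D_g,Y_g-\hat f_g\rangle,\qquad\hat\tau^{SP}(l)=\hat\tau^{TE}(l)-\hat\tau^{SW}(l),$$
$$\hat{\bar\tau}^{SP}_\infty(l)=(\hat s\hat s_\infty)^{-1}\sum_g\hat s_g\langle D^\infty_g,Y_g-\hat m_{g0}\rangle.$$

## 5 Inference

### 5.1 Spatial sampling conditions

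The *record* of a unit consists of its adoption time, exposures, and outcome changes. The distance between two records is the indicator that their discrete parts differ plus the largest difference between their outcome changes. Distances between tuples of records are summed over units.

**Assumption 5.1 (Moments and weak dependence).** For some $p>4$, integer $d\ge1$, and $q>0$:

(i) $\mathbb E|\Delta Y_{it}|^p\le K^p$ and $\mathbb E[1\{G_i\in\mathcal G_l\}|\Delta Y_{i,G_i+l}|^p]\le K^p$ for all $i,t,l$.

(ii) Every ball of radius $s$ contains at most $K(1+s)^d$ units.

(iii) If $\phi,\phi'$ are bounded Lipschitz functions of the records in sets $I,I'$ at distance at least $s>0$, then
$$|\operatorname{Cov}(\phi,\phi')|\le K|I||I'|(\|\phi\|_\infty+\operatorname{Lip}\phi)(\|\phi'\|_\infty+\operatorname{Lip}\phi')(1+s)^{-q}.$$

Part (iii) is the $\psi$-dependence of Kojevnikov et al. (2021). Finite-range and exponentially decaying dependence satisfy it for every $q$. Dependence over time within a unit is unrestricted.

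### 5.2 Asymptotic linear representation and joint normality

**Theorem 5.1 (Asymptotic linear representation with many cohorts).** *There are $\varsigma>0$ and $q_0<\infty$, depending only on $(p,\kappa,d)$, with the following property. Suppose Assumptions 3.1, 4.1, and 5.1 hold with $q\ge q_0$. Then*
$$\sqrt N\{\hat\tau^Q(l)-\tau^Q(l)\}=N^{-1/2}\sum_i\varphi_i^Q(l)+o_p(1),$$
*where $\sum_i\mathbb E\varphi^Q_i(l)=0$ and*
$$\varphi^Q_i(l)=\frac1{\bar s}\Big[\sum_{g,h}\{(D_g-\ell_gC_g)(Y_g-f_g)\}(i,h)-1\{G_i\in\mathcal G_l\}\tau^Q(l)\Big].\tag{5.1}$$
*The functions $f_g$ and $\ell_g$ are nonrandom, with $\max_g\|f_g\|_\infty$ and $\sum_g\|\ell_g\|$ bounded. Moreover, $f_g=m_g$ for every cohort satisfying (O), and $\ell_g=\lambda_g$ for every cohort satisfying (P).*

*If (O) holds for all cohorts in the $TE$ specification, then $\hat{\bar\tau}^{SP}_\infty(l)$ is also asymptotically linear, with the contributions in (B.4).*

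When both models are correct, (5.1) is the influence contribution of the DR estimator with known nuisance functions. The unknown cohort parameters then have no first-order cost. The never-treated effect relies on the outcome model, as it does in Tagawa (2026).

Stack the effects covered by the theorem, together with $\tau^{SP}(l)$, over $l\in\mathcal L$ in a vector $\boldsymbol\tau$. Stack the contributions in $\varphi_i$, with $\varphi_i^{SP}=\varphi_i^{TE}-\varphi_i^{SW}$. Let $\Gamma_N=\operatorname{Var}(N^{-1/2}\sum_i\varphi_i)$.

**Corollary 5.2 (Joint asymptotic normality).** *Suppose the conditions of Theorem 5.1 hold for each $Q$ and $l$. Then $\Gamma_N$ is bounded. Along every subsequence on which $\Gamma_N\to\Gamma$, the vector $\sqrt N(\hat{\boldsymbol\tau}-\boldsymbol\tau)$ converges in distribution to a centered normal vector with covariance $\Gamma$.*

### 5.3 Spatial HAC covariance and confidence intervals

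On fold $k$, let $\hat\ell_g=Fx_g^\top\hat M_{gk}^{-1}\langle1_kD_g,x_g\rangle$. For a small cohort this is a very noisy estimate, but the noise averages out in (5.1). For the $TE$, $SW$, and $SP$ coordinates, form $\hat\varphi_i$ from (5.1) using $\hat f_g,\hat\ell_g,\hat s$, and $\hat\tau^Q(l)$.

Let $\mathcal K$ be a bounded kernel that is continuous at zero, equals one there, and vanishes beyond one. With $\mathcal K_{ij}=\mathcal K(\rho(i,j)/r)$, set $\hat\Gamma=N^{-1}\sum_{i,j}\mathcal K_{ij}\hat\varphi_i\hat\varphi_j^\top$.

**Proposition 5.3 (Spatial HAC covariance).** *Under the conditions of Corollary 5.2, on these coordinates,*
$$\hat\Gamma=\Gamma_N+N^{-1}\sum_{i,j}\mathcal K_{ij}\,\mathbb E\varphi_i\,\mathbb E\varphi_j^\top+o_p(1).$$

Consider a coordinate whose variance is bounded away from zero. If $(\mathcal K_{ij})$ is positive semidefinite, the usual normal interval has at least nominal coverage asymptotically. Its limiting coverage is exact if $\mathbb E\varphi_i=0$ for every $i$.

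The proofs of these three results are in Appendix B.

## 6 Incidental parameter bias and a lower bound

The first result concerns the conventional DR estimator. Suppose there is no exposure. Draw $X_i$ independently and uniformly from $\{-1,0,1\}$. Independently, each unit never adopts with probability $1/2$ and otherwise has a uniform adoption time in $\{2,\dots,T\}$. Let $\Delta Y_{it}=X_i^2$ for $t\ge2$, so all effects are zero.

Fit an outcome regression linear in $(1,X_i)$. Fit the correctly specified odds $e^{\alpha_{0g}+\alpha_{1g}X_i}$ from
$$\sum_i\big(1\{G_i=g\}-1\{G_i=\infty\}e^{\alpha_{0g}+\alpha_{1g}X_i}\big)(1,X_i)=0,$$
using limiting weights if the root is at infinity. With probability tending to one, the realized design satisfies the assumptions of Theorem 5.1.

**Proposition 6.1 (Bias of the conventional estimator).** *If $T\to\infty$, the conventional DR estimator at $l=0$ is at most $-T/(100N)+O_p(N^{-1/2})$. It is therefore not root-$N$ consistent when $T/\sqrt N\to\infty$, and it is inconsistent when $T\asymp N$.*

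The second result applies to all estimators.

**Proposition 6.2 (Entropy and dependence).** *Fix $\kappa\in[1,2]$, $d$, $p$, and $q$. For suitable $K,\epsilon,c>0$ and infinitely many $N$, there is a design with one cohort that has the following property. Every estimator errs by at least $cN^{-1/(\kappa+d/q)}$, with probability at least $1/2$, under some law satisfying Assumptions 3.1, 4.1(i)–(iv), and 5.1.*

Uniform root-$N$ estimation thus requires $\kappa+d/q\le2$. Together with Theorem 5.1, this shows that it is possible for some finite $q$ exactly when $\kappa<2$. It also shows that $q_0\ge d/(2-\kappa)$. Both propositions are proved in Appendix C.

## 7 Conclusion

Doubly robust inference on event-time effects does not require large cohorts or consistent propensity score estimates. It is enough to balance comparison residuals against the whole odds model, out of sample and below the sampling error. We have not determined the smallest admissible $q_0$. The tuning sequences were chosen for the proofs, and we make no claim about finite-sample performance.

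## Appendix A. Estimation details

The symbol $\lesssim$ hides constants that depend only on those in the assumptions. Outcomes are rounded unless stated otherwise, and we drop $g$ when it is fixed. Note that $|\pi m|\le K$ and $|m|\le K/\epsilon$.

We use symmetrization and Dudley's inequality (van der Vaart and Wellner, 1996, Sections 2.2–2.3). The latter concerns fixed $y_i$, independent signs $\sigma_i$, and a class $\mathcal U$ containing zero. It bounds the sub-Gaussian norm of $\sup_{w\in\mathcal U}|\sum_i\sigma_iy_iw(i)|$ by a constant times $\int_0^\infty\sqrt{\log\mathcal N(t,\mathcal U,\mathfrak d)}\,dt$, where $\mathfrak d(w)^2=\sum_iy_i^2w(i)^2$.

### A.1 Sequential imputation

**Lemma A.1.** *If the records in a run $I$ are independent, then $\mathbb E|1_IC(Y-f)|_g\lesssim|I|^\gamma/N$, where $\gamma=(2-u)/(4-u)<1/2$.*

*Proof.* Condition on the history before the selection in some round. Let $n$ units remain, let $A,v$ be the current vectors, and let $e_i$ indicate selection. On the remaining units define
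$$\tilde v=\frac{(1-\pi)v+\vartheta\pi m}{1-\vartheta},\qquad\xi=v+eC(Y-v/\vartheta)-(1-e)\tilde v.$$
Since $\pi\ge2\vartheta$, we have $\|\tilde v\|_\infty\le K+1-\vartheta$. The vectors $\xi(i,\cdot)$ are independent and centered, with bounded fourth moments.

For every $y$ on these units with $\|y\|_\infty\le\vartheta$, the vector $v'=(1-e)(\tilde v+y)$ is feasible in the next round. The next residual vector $A'$ satisfies
$$A'-v'=(A-v)+\xi-(1-e)y.$$
Minimize over $y$ and apply the minimax theorem. The optimal value in step 2 increases by at most $N^{-1}$ times
$$\max_{w\in\mathcal W}\Big\{\sum w\xi+\vartheta\sum(e-\vartheta)|w|-\vartheta(1-\vartheta)\sum|w|\Big\},\tag{A.1}$$
where the sums run over the pairs of the remaining units.

Let $\Xi(t)$ be the supremum of $|\sum w\xi|+|\sum(e-\vartheta)|w||$ over $w\in\mathcal W$ with $\sum|w|\le nt$. Fix one exposure state, and write $|\cdot|_2,|\cdot|_4$ for unnormalized norms over units. On this set, $\sum\xi^2w^2\le|\xi|_4^2(nt)^{1/2}$. Apply Assumption 4.1(ii) with $\nu\propto\xi^2$. The entropy integral is at most a constant times
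$$|\xi|_2^{1-u}\{|\xi|_4(nt)^{1/4}\}^u\le n^{1/4}|\xi|_4\,t^{u/4}.$$
The class $\{|w|\}$ obeys the same entropy bound. Symmetrizing and summing over states gives $\mathbb E\Xi(t)^2\lesssim nt^{u/2}$.

Take $t_0=n^{\gamma-1}$. Then (A.1) is at most
$$\Xi(t_0)+\sum_{j\ge1}\{\Xi(2^jt_0)-\vartheta(1-\vartheta)n2^{j-1}t_0\}_+.$$
Because $(a-b)_+\le a^2/(4b)$, its mean is $\lesssim\sqrt n\,t_0^{u/4}+t_0^{u/2-1}=2n^\gamma$.

The optimal value starts at zero and equals $|1_IC(Y-f)|_g$ once no units remain. After $j$ rounds, $\mathbb En^\gamma\le\{|I|(1-\vartheta)^j\}^\gamma$. Summing over $j$ proves the claim. ∎

Let $f_g^*$ be the mean of $\bar f_g$ when all records are independent with their actual marginal laws. Let $\mathbb E_j$ integrate out record $j$, and put $\nabla_j=\mathrm{id}-\mathbb E_j$.

**Lemma A.2.** *If the records are independent, then*
$$\mathbb E|C(Y-\bar f)|_g+|\pi(m-f^*)|_g\lesssim B(NR)^{-1/2},\tag{A.2}$$
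$$\mathbb E\{\bar f(z)-f^*(z)\}^2+\sum_j\mathbb E\{\nabla_j\bar f(z)\}^2\lesssim R^{-1}.\tag{A.3}$$

*Proof.* There are at most $BR$ runs. Lemma A.1 and Jensen's inequality bound the first term of (A.2) by a constant times
$$(BR)^{1-\gamma}N^{\gamma-1}=N^{-1/2}(BRN^{-u/4})^{1-\gamma}\lesssim B(NR)^{-1/2}.$$
Since $\bar f(i,h)$ does not use record $i$, we have $\mathbb E[C(Y-\bar f)]=\pi(m-f^*)$. This bounds the second term.

For (A.3), take Hoeffding decompositions at $z=(i,h)$. Given the auxiliary draws, the component $f_U$ vanishes unless $U$ consists of other members of the run of $i$. This event has probability at most $R^{-|U|}$. By Cauchy–Schwarz, $\mathbb E\bar f_U^2\le R^{-|U|}\mathbb Ef_U^2$. The left side of (A.3) equals $\sum_{U\ne\varnothing}(1+|U|)\mathbb E\bar f_U^2\le2R^{-1}\mathbb Ef(z)^2$. ∎

### A.2 The population regression

Let $M=\langle\pi x,x^\top\rangle+P$ and $\Pi y=x^\top M^{-1}\langle\pi x,y\rangle$.

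**Lemma A.3.** *We have $\|M^{-1}\|\lesssim J^3$, $\|\Pi y\|\lesssim\|y\|$, and $\|\Pi y\|_\infty\lesssim J^2\|y\|$. The coefficient vector of $\Pi y$ has norm $\lesssim J^{3/2}\|y\|$. Also, $\Pi$ fixes every $a^\top\beta$, and $\sup_{w\in\mathcal W}\|w-\Pi w\|\lesssim J^{-u/2}$.*

*Proof.* For $\theta=(\beta,b)$, Assumption 4.1(i) gives $|\beta|\lesssim\|x^\top\theta\|+\sqrt J|b|$. Moreover, $\theta^\top M\theta\ge\epsilon\|x^\top\theta\|^2+J^{-2}|b|^2$. Hence $|\theta|^2\lesssim J^3\theta^\top M\theta$. The coefficient vector of $\Pi y$ satisfies $\theta^\top M\theta\le\|y\|^2$. With $|x|\lesssim\sqrt J$, this gives the norm bounds. The map $\Pi$ fixes $a^\top\beta$ because $\beta$ is unpenalized.

Fix $w\in\mathcal W$, and let $t$ be its distance from the span of $w_1,\dots,w_J$. Replacing any $w_j$ by $w$ cannot increase the Gram determinant. Therefore the projection of $w$ has coefficients in $[-1,1]$, and each $w_j$ is at distance at least $t$ from the span of the others.

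If $t>0$, the symmetric convex hull of the $w_j$ has $J$-dimensional volume at least $(2t)^J/J!$. It lies in $\mathcal W$, so $e^{O(J)}$ balls of radius $J^{-1/\kappa}$ cover it. Comparing volumes gives $t\lesssim J^{1/2-1/\kappa}\le J^{-u/2}$. Inserting the projection coefficients into the ridge objective yields $\epsilon\|w-\Pi w\|^2\le t^2+J^{-1}\lesssim J^{-u}$. ∎

## Appendix B. Inference details and proofs

Write $X=O^*(t_N)$ if $\Pr(|X|>B^ct_N)\to0$ for an absolute constant $c$. For quantities indexed by $g$ and $k$, the bound is simultaneous over these indices. Only finitely many powers of $B$ occur below. We choose $\varsigma$ so small that they are dominated by the negative powers of $N$ that multiply them, whose exponents depend only on $(p,\kappa)$.

Put $\alpha=N^{6-\varsigma q}$. A quantity is *negligible* if it is $\lesssim N^c\alpha^{c'}$, with $c,c'>0$ depending only on $p$. Having fixed $\varsigma$, we choose $q_0>3(d+1)$ so that every negligible bound below is $O(N^{-100})$.

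Let $L=N^{1/2-\zeta}$. The event $\max_{i,t}|\Delta Y_{it}|\le L$ fails with probability $\lesssim N^2L^{-p}=N^{1-p/4}\to0$. Truncation at $L$ changes means by $\lesssim L^{-3}\le N^{-3/4}$.

### B.1 Dependence bounds

The *$g$-coordinates* of unit $i$ are its entries of $Y_g,C_g,D_g$, and $D_g^\infty$.

**Lemma B.1.**

*(i) Functions of rounded records on sets more than $r$ apart, each bounded by one, have covariance $\lesssim\alpha$.*

*(ii) Suppose the units in $I$ are more than $r$ from each other and from $I'$. Replace their records by independent copies. For any $g,g'$, the joint law of their $g$- and $g'$-coordinates and the records in $I'$ changes negligibly in total variation.*

*(iii) Let $V_i$ depend on the $g$-coordinates of $i$ and on the fold labels within distance $r$, with $|V_i|\lesssim1+|\Delta Y_{i,g+l}|$. Then $N^{-1}\sum_i(V_i-\mathbb EV_i)=O^*(N^{-1/2})$, simultaneously over $O(N^3)$ such arrays. Also, $\hat s_g=O^*(s_g+N^{-1})$.*

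*Proof.* With a common uniform draw, the rounded values of $y$ and $y'$ differ with probability at most $N|y-y'|$. Integrating out the rounding therefore gives functions with Lipschitz constant at most $2N^2$. Assumption 5.1(iii) proves (i).

For (ii), truncate the two outcomes at $\alpha^{-1/6}$. This affects a unit with probability $\lesssim\alpha^{2/3}$ and leaves $\lesssim N^2\alpha^{-1/3}$ possible values. Apply (i) to the indicator of each value and sum. Decoupling one unit costs $\lesssim N^2\alpha^{2/3}$, and there are at most $N$ units.

For (iii), truncate at $L$ and use (ii) within each color. The relevant fold labels are independent within a color. Bernstein's inequality bounds each centered sum by a constant times $\sqrt{N\log N}+L\log N$, with probability $1-O(N^{-10})$. It bounds each cohort count by twice its mean plus $O(\log N)$. A union bound finishes the proof. ∎

By truncation, (i) also makes covariances negligible for variables with polynomially bounded $L^a$ and $L^b$ norms, where $1/a+1/b<1$. By (ii), applied color by color, (A.2) and (A.3) hold under the actual law.

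**Lemma B.2.** *Condition on the fold labels and fix $k\ge1$.*

*(i) If the vectors $y_g$ depend only on records more than $r$ from fold $k$ and $\|y_g\|_\infty\le1$, then $\sum_g\langle1_k(D_g-\mathbb ED_g),y_g\rangle$ has second moment $\lesssim B/N$.*

*(ii) The sum $\sum_g\hat\chi_{gk}\langle1_k(D_g-\lambda_gC_g),\bar f_g-f_g^*\rangle$ has second moment $\lesssim B^2/(NR)$.*

*Proof.* In (i), each unit contributes at most $2/N$ in absolute value. By Lemma B.1(i), the expected product of two contributions is negligible unless the units are within distance $r$. There are at most $NB$ such pairs.

For (ii), let $I$ be the intersection of fold $k$ with one color, and let $V_i/N$ be the contribution of $i\in I$. The weights $\hat\chi_{gk}$ and the rest of the color class involve only records more than $r$ from $I$. Expand the square over pairs of cohorts. Lemma B.1(ii) then lets us take the records in $I$ to be independent of each other and of all other inputs.

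Now $\mathbb E_iV_i=0$. Thus $\mathbb EV_iV_j=\mathbb E[(\nabla_jV_i)(\nabla_iV_j)]$ for $i\ne j$, and
$$\mathbb E\Big(\sum_{i\in I}V_i\Big)^2\le\sum_{i\in I}\Big\{\mathbb EV_i^2+\sum_{j\in I\setminus\{i\}}\mathbb E(\nabla_jV_i)^2\Big\}.$$
The numbers $|D_g-\lambda_gC_g|(i,h)$ sum to at most $1+K$ over $(g,h)$ and are independent of the imputations for unit $i$. Apply Cauchy–Schwarz with these weights, then $\hat\chi_{gk}\le1$ and (A.3). The display is $\lesssim|I|/R$. The triangle inequality over colors completes the proof. ∎

### B.2 The regression and the mixing weights

Define $\tilde m_g=\Pi m_g$ and
$$\xi_{gk}=\omega^kC_g(Y_g-\tilde m_g)-\pi_g(m_g-\tilde m_g),$$
$$Z_g=\max\Big\{\frac\epsilon K\|\tilde m_g\|_\infty,\ \frac{\sqrt N}{\delta_N}|\pi_g(m_g-\tilde m_g)|_g\Big\},\qquad\chi_g=\min\{1,(Z_g-2)_+\}.$$

**Lemma B.3.**

*(i) The coefficient vector of $\hat m_{gk}-\tilde m_g$ equals $M^{-1}\langle x,\xi_{gk}\rangle+O^*(J^{19/2}/N)$ and is $O^*(J^{11/2}N^{-1/2})$. Hence $\|\hat m_{gk}-\tilde m_g\|_\infty=O^*(J^6N^{-1/2})$. Uniformly over $\|y\|_\infty\le1$,*
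$$\langle y\pi,\hat m_{gk}-\tilde m_g\rangle=\langle\Pi y,\xi_{gk}\rangle+O^*(J^{10}/N).\tag{B.1}$$

*(ii) Over cohorts with $\|\tilde m_g\|_\infty\le4K/\epsilon$,*
$$\sup_{w\in\mathcal W_g}|\langle w-\Pi w,\xi_{gk}\rangle|=O^*(\delta_N^2N^{-1/2}).\tag{B.2}$$

*(iii) We have $\hat\chi_{gk}-\chi_g=O^*(\delta_N)$. With probability tending to one, $\hat\chi_{gk}=\chi_g=0$ for all cohorts satisfying (O), and $\hat\chi_{gk}=\chi_g=1$ for all cohorts with $Z_g>4$.*

*Proof.* (i) By the normal equations, the coefficient vector is exactly $\hat M^{-1}\langle x,\xi\rangle$. Since $\|\tilde m\|_\infty\lesssim J^2$, Lemma B.1(iii) gives $|\langle x,\xi\rangle|=O^*(J^{5/2}N^{-1/2})$ and $\|\hat M-M\|=O^*(JN^{-1/2})$. Lemma A.3 then gives $\|\hat M^{-1}-M^{-1}\|=O^*(J^7N^{-1/2})$. All claims in (i) follow.

(ii) Fix $g$, $k$, a color, and an exposure state. Truncate outcomes at $L$, recenter, and decouple. This changes the supremum by $O(N^{-3/4})$ when no outcome exceeds $L$. The resulting $\xi_i$ are independent and centered, with $|\xi_i|\lesssim L$ and $\mathbb E\xi_i^4\lesssim1$.

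Let $\nu$ put mass $N^{-1}\xi_i^21\{|\xi_i|>\delta_N^{-2}\}$ on the pair belonging to unit $i$. Each mass has mean $\lesssim\delta_N^4/N$. By Bernstein's inequality, with probability $1-O(N^{-10})$, the total mass and all entries of $\int xx^\top d\nu$ are within $O(N^{-2\zeta}\log N)$ of their means. On this event the total mass is $\lesssim\delta_N^4$. By Lemma A.3, for every $y$,
$$\int(\Pi y)^2d\nu\lesssim(\delta_N^4+J^4N^{-2\zeta}\log N)\|y\|^2\lesssim\delta_N^4\|y\|^2.$$
Let $\nu'$ be $\nu$ plus $\delta_N^4/N$ times counting measure on $\mathcal S_g$. Splitting according to whether $|\xi_i|\le\delta_N^{-2}$ gives
$$\Big\{N^{-1}\sum_i\xi_i^2(y-\Pi y)(i)^2\Big\}^{1/2}\lesssim\delta_N^{-2}\|y-\Pi y\|+\|y\|_{L^2(\nu')}.$$

Under the seminorm $\|y-\Pi y\|$, the class $\mathcal W$ has diameter $\lesssim J^{-u/2}$ and entropy $\lesssim t^{-\kappa}$. Its entropy integral is therefore $\lesssim J^{-u^2/2}=\delta_N^4$. Under $L^2(\nu')$, its entropy integral is $\lesssim\delta_N^2$. The integral for the displayed seminorm is thus $\lesssim\delta_N^2$.

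Dudley's inequality bounds the symmetrized supremum by a constant times $\delta_N^2\sqrt{\log N/N}$, with probability $1-O(N^{-10})$. Symmetrization for probabilities applies because each individual sum has variance $\lesssim J^{-u}/N\le\delta_N^4/N$. A union bound and summation over colors and states prove (B.2).

(iii) For a cohort as in (ii) and $w\in\mathcal W$, equation (B.1) gives
$$\langle w,\omega^kC(Y-\hat m)-\pi(m-\tilde m)\rangle=\langle w-\Pi w,\xi\rangle-\langle w(\omega^kC-\pi),\hat m-\tilde m\rangle+O^*(J^{10}/N).$$
For each regressor $x_j$, the vector $x_j(\omega^kC-\pi)$ is bounded and centered. Decoupling, symmetrization, and Dudley's inequality give $|x_j(\omega^kC-\pi)|_g=O^*(N^{-1/2})$. The middle term is therefore $O^*(J^6/N)$ uniformly in $w$. With (B.2), this proves $\hat Z_{gk}-Z_g=O^*(\delta_N)$.

For the other cohorts, (i) gives $\hat Z_{gk}\ge3$ with probability tending to one. Finally, (O) implies $\tilde m=m$ and $Z_g\le1$. ∎

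### B.3 Proofs

**Proof of Theorem 5.1.** Define
$$f_g=(1-\chi_g)\tilde m_g+\chi_gf_g^*,\qquad\ell_g=\begin{cases}\lambda_g&\text{if (P) holds for }g,\\\Pi\lambda_g&\text{otherwise.}\end{cases}$$
These have the stated properties, because $\chi_g<1$ forces $\|\tilde m_g\|_\infty\le3K/\epsilon$. Put $b_i=1+\sum_g\max_h|\ell_g(i,h)|$. Lemma A.3 gives $\sum_ib_i^2\lesssim N$ and $\max_ib_i\lesssim J^2$.

Work on the event in Lemma B.3(iii). Every cohort with $\hat\chi_{gk}>0$ or $\chi_g>0$ satisfies (P). Let $\mathcal T$ be the set of cohorts that fail (O) and have $Z_g\le4$. Put $e_{gk}=(\hat\chi_{gk}-\chi_g)1\{g\in\mathcal T\}=O^*(\delta_N)$. On fold $k$,
$$\hat f_g-f_g=\hat\chi_{gk}(\bar f_g-f_g^*)+e_{gk}(f^*_g-\tilde m_g)+(1-\hat\chi_{gk})(\hat m_{gk}-\tilde m_g).\tag{B.3}$$
We pair each term with $1_kD_g$ and sum over $g$ and $k\ge1$. Write $\approx$ for equality up to $o_p(N^{-1/2})$. When applying Lemma B.2(i), we set a vector to zero if it exceeds its $O^*$ bound. This uses no additional records and changes nothing with probability tending to one.

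*First term.* We have
$$\begin{aligned}\sum_{g,k}\hat\chi_{gk}\langle1_kD_g,\bar f_g-f_g^*\rangle&\approx\sum_{g,k}\hat\chi_{gk}\langle1_k\lambda_gC_g,\bar f_g-f_g^*\rangle\\&\approx F^{-1}\sum_{g,k}\hat\chi_{gk}\langle\lambda_gC_g,\bar f_g-f^*_g\rangle\\&\approx F^{-1}\sum_{g,k}\hat\chi_{gk}\langle\lambda_gC_g,Y_g-f_g^*\rangle\\&\approx\sum_g\chi_g\langle\lambda_gC_g,Y_g-f_g^*\rangle.\end{aligned}$$
The first step is Lemma B.2(ii). For the second, the fold labels are independent of the data and of $\bar f_g$. By (A.3), $\langle(1_k-F^{-1})\lambda_gC_g,\bar f_g-f^*_g\rangle$ therefore has $L^2$ norm $\lesssim c_g(NR)^{-1/2}$, and these bounds are summable over $g$. The third step uses (P) and (A.2). For the last, (A.2) and Lemma B.1(iii) give $\langle\lambda_gC_g,Y_g-f_g^*\rangle=O^*(c_gN^{-1/2})$ under (P), and this is multiplied by $e_{gk}$.

*Second term.* By Lemma B.2(i) and Lemma B.1(iii), replacing $1_kD_g$ first by $1_k\lambda_g\pi_g$ and then by $F^{-1}\lambda_g\pi_g$ costs $O^*(\delta_NN^{-1/2})$. For $g\in\mathcal T$, the bound $Z_g\le4$ and (A.2) give $\langle\lambda_g\pi_g,f^*_g-\tilde m_g\rangle=O^*(c_gN^{-1/2})$. The second term is therefore $\approx0$.

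*Third term.* Only cohorts with $Z_g\le4$ contribute. By Lemma B.3(i), the same two replacements now cost $O^*(J^6/N)$. Equation (B.1) reduces the term to
$$F^{-1}\sum_{g,k}(1-\hat\chi_{gk})\langle\Pi\lambda_g,\xi_{gk}\rangle.$$
By (B.2), we may replace $\Pi\lambda_g$ by $\ell_g$. We may then replace $\hat\chi_{gk}$ by $\chi_g$, since $\langle\lambda_g,\xi_{gk}\rangle=O^*(c_gN^{-1/2})$ on $\mathcal T$.

Averaging over $k$ replaces $\omega^k$ by $\bar\omega=F^{-1}\sum_k\omega^k$. The variables $\bar\omega_i-1$ are centered, bounded by $2/B$, independent of the data, and pairwise independent beyond distance $2r$. Replacing $\bar\omega$ by one thus creates an error with second moment $\lesssim N^{-2}B^{-1}\sum_ib_i^2=o(N^{-1})$.

Finally, $\langle\ell_g\pi_g,m_g-\tilde m_g\rangle$ is zero under (O) and is at most $4c_g\delta_NN^{-1/2}$ in absolute value on $\mathcal T$. The third term is therefore $\approx\sum_g(1-\chi_g)\langle\ell_gC_g,Y_g-\tilde m_g\rangle$.

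*Combining the terms.* We obtain
$$\sum_g\langle D_g,Y_g-\hat f_g\rangle\approx\sum_g\langle D_g-\ell_gC_g,Y_g-f_g\rangle.$$
The right side has mean $\bar s\tau^Q+\sum_g\langle(\lambda_g-\ell_g)\pi_g,m_g-f_g\rangle=\bar s\tau^Q$, because one factor vanishes for each cohort. Hence $\sum_i\mathbb E\varphi_i^Q=0$.

Rounding changes $\varphi_i^Q$ by $\lesssim b_i/N$ and leaves covariances between distinct units unchanged. Clip the unrounded outcomes at a level $t\ge1$. The clipped contribution has supremum and Lipschitz constant $\lesssim b_it$, and the $L^2$ error is $\lesssim b_i/t$. Assumption 5.1(iii) with $t=(1+\rho(i,j))^{q/3}$ gives
$$|\operatorname{Cov}(\varphi_i^Q,\varphi_j^Q)|\lesssim b_ib_j(1+\rho(i,j))^{-q/3}.$$
Since $q>3(d+1)$, these covariances sum to $O(N)$. Likewise, $\hat s-\bar s=O_p(N^{-1/2})$. Subtracting $\hat s\tau^Q$ and dividing by $\hat s$ proves the representation.

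*The never-treated effect.* Assumption 4.1(i) implies $|\mathcal S_g|\gtrsim N$, so $s_\infty\gtrsim1$. Put $\lambda_g^\infty=\mathbb ED_g^\infty/\pi_g\le1/\epsilon$ and
$$V_{ig}=\sum_h\{(D_g^\infty-C_g\Pi\lambda_g^\infty)(Y_g-m_g)\}(i,h),\qquad\bar V_g=N^{-1}\sum_iV_{ig}.$$
Under (O), Lemmas B.1(iii) and B.3(i) give $\langle D_g^\infty,Y_g-\hat m_{g0}\rangle=\bar V_g+O^*(J^{10}/N)$. Also, $\mathbb E\bar V_g=n_g$.

Write $\sum_g(\hat s_g-s_g)(\bar V_g-n_g)=N^{-2}\sum_{i,j}y_{ij}$, where
$$y_{ij}=\sum_g\{1\{G_i=g\}-\Pr(G_i=g)\}(V_{jg}-\mathbb EV_{jg}).$$
Fourth moments give $\mathbb Ey_{ij}^2\le4\mathbb E\max_g(V_{jg}-\mathbb EV_{jg})^2\lesssim J^4N^{1/2}$. The expectation $\mathbb Ey_{ij}y_{i'j'}$ is negligible if one index is more than $r$ from the other three. Only $O(N^2B^2)$ quadruples remain, so this sum is $O^*(J^2N^{-3/4})$.

Linearizing the ratio now gives the contribution
$$\varphi_i^\infty(l)=\frac{\sum_g(1\{G_i=g\}n_g+s_gV_{ig})}{\bar ss_\infty}-\bar\tau_\infty^{SP}(l)\Big(\frac{1\{G_i\in\mathcal G_l\}}{\bar s}+\frac{1\{G_i=\infty\}}{s_\infty}\Big).\tag{B.4}$$
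Its means sum to zero. The moment and covariance bounds above apply with $s_g\Pi\lambda_g^\infty$ in place of $\ell_g$. ∎

**Proof of Corollary 5.2.** The covariance bound shows that $\Gamma_N$ is bounded. For normality we use the argument of Bolthausen (1982). Fix a vector $c$ and put
$$y_i=N^{-1/2}c^\top(\varphi_i-\mathbb E\varphi_i),\quad S=\sum_iy_i,\quad S_i=\sum_{j:\rho(i,j)\le r}y_j,\quad V=\sum_iy_iS_i.$$
The $L^p$ norm of $y_i$ is $\lesssim J^2N^{-1/2}$. By Lemma B.1(i), $\mathbb EV-\operatorname{Var}S$ is negligible. So are all but $NB^3$ of the covariances in $\operatorname{Var}V$. Hence
$$\operatorname{Var}V\lesssim B^3J^8/N\to0,\qquad\sum_i\mathbb E[|y_i|S_i^2]\lesssim B^2J^6N^{-1/2}\to0.$$
Each $\mathbb E[y_ie^{\mathrm it(S-S_i)}]$ is also negligible. The characteristic function $\phi$ of $S$ therefore satisfies, uniformly on compact sets,
$$\phi'(t)=\mathrm i\sum_i\mathbb E[y_ie^{\mathrm itS}(1-e^{-\mathrm itS_i})]+o(1)=-t\operatorname{Var}(S)\phi(t)+o(1).$$
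Integration gives $\phi(t)-e^{-t^2\operatorname{Var}(S)/2}\to0$. The Cramér–Wold device and Theorem 5.1 finish the proof. ∎

**Proof of Proposition 5.3.** Call a vector indexed by units *small* if its root mean square is $O^*(N^{-c})$ for some $c>0$ depending only on $(p,\kappa)$. We first show that $\hat\varphi-\varphi$ is small. The errors in $\hat s$ and $\hat\tau^Q$ are $O_p(N^{-1/2})$. The error in the treated part of (5.1) is small by (B.3), Lemma B.3, and the bound $\mathbb E[D_g(\bar f_g-f_g^*)^2]\lesssim R^{-1}\mathbb ED_g$. This bound holds up to a negligible term by decoupling and (A.3).

For the comparison part, put $f_g'=f_g+e_{gk}(f^*_g-\tilde m_g)$ on fold $k$. This function is bounded, and
$$\begin{aligned}\hat\ell(Y-\hat f)-\ell(Y-f)={}&(\hat\ell-\Pi\lambda)(Y-f')-\hat\ell(\hat f-f')\\&+(\Pi\lambda-\ell)(Y-f')-\ell(f'-f).\end{aligned}$$
Multiply by $C_g$ and sum over $(g,h)$. The last two terms are small because $\sum_g\|\Pi\lambda_g-\ell_g\|\lesssim J^{-u/2}$ and $e_{gk}=O^*(\delta_N)$. For the second, $\|\hat\ell_g\|_\infty=O^*(J^4(s_g+N^{-1}))$ and $\sum_g(s_g+N^{-1})\le2$. Its root mean square is thus $O^*(J^4R^{-1/2}+J^{10}N^{-1/2})$, which is small.

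For the first term, on fold $k$,
$$\hat\ell_g-\Pi\lambda_g=Fx^\top M^{-1}\langle1_k(D_g-\mathbb ED_g),x\rangle+y_g,\qquad\sum_g\|y_g\|_\infty=O^*(J^8N^{-1/2}).$$
The $y_g$ contribute $O^*(J^8N^{-1/2}L)=O^*(J^8N^{-\zeta})$. At unit $i$, the leading part is $F/N$ times a sum over units $j$ in the same fold. Each summand has second moment $\lesssim J^8\mathbb E\max_t(1+\Delta Y_{it}^2)\lesssim J^8N^{1/2}$. Given the labels, the expected product of summands $j$ and $j'$ is negligible unless $j$ is within $r$ of $i$ or $j'$. The second moment of the leading part is therefore $\lesssim F^2BJ^8N^{-1/2}$. So $\hat\varphi-\varphi$ is small.

The kernel matrix has operator norm $\lesssim B$, and $N^{-1}\sum_i|\varphi_i|^2=O_p(1)$. We may thus replace $\hat\varphi$ by $\varphi$ in $\hat\Gamma$. Split each $\varphi_i$ into its mean and its centered part.

The centered quadratic form has variance $\lesssim B^3J^8/N$, by the count used for $V$ above. Its mean is $\Gamma_N+o(1)$, by the covariance bound and dominated convergence. The cross terms have mean zero and variance $\lesssim B^2J^4/N$. The remaining term is the one in the statement. ∎

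## Appendix C. Proofs of the negative results

**Proof of Proposition 6.1.** Consider a nonempty cohort of size $N_g$ with covariate mean $\bar X_g$. The fitted odds balance $(1,X)$, so the outcome regression cancels. The cohort estimate is its sample mean of $X^2$ minus $\Psi(\bar X_g)$, the second moment of the reweighted comparison distribution.

The masses $y_{-1},y_0,y_1$ of that distribution satisfy $y_{-1}y_1=\hat by_0^2$. The ratio $\hat b=1+O_p(N^{-1/2})$ does not depend on the tilt. Hence
$$\Psi(t)^2-4\hat b\{1-\Psi(t)\}^2=t^2.$$
With probability tending to one, the derivative of the left side in $\Psi\in[0,1]$ lies in $(0,9]$. Then $\Psi(t)\ge\Psi(0)+t^2/9$, where $\Psi(0)=2/3+O_p(N^{-1/2})$. The aggregated estimate is therefore at most
$$O_p(N^{-1/2})-(9N)^{-1}\sum_gN_g\bar X_g^2.$$

Each cohort is nonempty with probability at least $1-e^{-1/2}$, and these events are negatively correlated. So at least $T/4$ cohorts are nonempty with probability tending to one. Given the adoption times, their summands are independent, with mean $2/3$ and bounded variance. The sum exceeds $T/7$ with probability tending to one. ∎

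**Proof of Proposition 6.2.** Take $T=2$, no exposure, and an intercept as the outcome model. For a large integer $b$, put $\delta=b^{-q}$. Place the units in $n=\lceil\delta^{-\kappa}\rceil$ disjoint cubes of side $b$ in $\mathbb Z^d$. Then $N=nb^d$ and $\delta\asymp N^{-1/(\kappa+d/q)}$.

Let $\mathcal W$ consist of the functions equal to $t_0+t_j$ on cube $j$, where $|t_0|\le1/2$ and $|t_j|\le\delta$. Its supremum-norm entropy at a scale $t<1$ is
$$\lesssim\log(3/t)+n\log(6\delta/t)1\{t<2\delta\}\lesssim t^{-\kappa}.$$

Fix signs $\sigma_1,\dots,\sigma_n$ and generate the cubes independently.

- With probability $1-\delta$, cube $j$ is ordinary. Its units adopt independently with probability $1/2$ and have outcome change $\sigma_j$.
- Otherwise, its units adopt independently with probability $1/2+\sigma_j'/4$ and have outcome change $\sigma_j'$.

In model A, $\sigma_j'=\sigma_j$. In model B, $\sigma_j'$ is a fresh fair sign.

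In model A, the odds are $(1+\delta\sigma_j/2)/(1-\delta\sigma_j/2)$, and (3.1) equals zero. In model B, the odds equal one and
$$\mathbb E[DY]=(1-\delta)\sigma_j/2+\delta/4,\qquad\mathbb E[CY]=(1-\delta)\sigma_j/2-\delta/4.$$
Thus (3.1) equals $\delta$. In both models, the odds belong to $2\mathcal W$, $\pi\ge1/4$, and outcomes are bounded.

Sets of units more than $\sqrt d\,b$ apart share no cube and are independent. For any disjoint $I,I'$, making their shared cubes ordinary makes their records independent. It changes the data with probability at most $\delta|I|$. Covariances are therefore at most $6\delta|I|\|\phi\|_\infty\|\phi'\|_\infty$. Since $\delta=b^{-q}$, Assumption 5.1(iii) holds.

Finally, draw the $\sigma_j$ as independent fair signs. Models A and B then produce the same distribution of the data, while their targets differ by $\delta$. Any estimator errs by at least $\delta/2$ with probability at least $1/2$ under one of the two mixtures, and hence under one of its components. ∎
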